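# ONE POLYNOMIAL SUFFICES FOR BEST-OF-N RECOVERY: AN ELEMENTARY PROOF AND SHARP REVERSALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Best-of-N utility can fall and later climb well above its first peak. Anonymous (2026) proves a quantitative form of this statement: for each horizon $H\ge64$, some smooth calibration profile has a utility curve that peaks at $N=2$, drops at $N=3$, exceeds the peak by at least $0.15$ at $N=H$, and reverses exactly twice. That proof smooths a step function and counts reversals by total positivity. We prove the full theorem, with the same constants and for all $H$ at once, using the polynomial $0.1+88x^4(1-x)^3+0.8x^{28}$. Its utility curve is an explicit rational function, so the margins follow by substitution, and the two sign counts follow from the convexity of two explicit functions. No smoothing, perturbation estimate, or variation-diminishing theorem is needed. Separately, we give a short proof of the accompanying sharp reversal bound, in which one polynomial attains both the discrete and the continuous bound.

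## 1 INTRODUCTION

Best-of-N draws $N$ candidates and keeps the one that a verifier scores highest. With an imperfect verifier, the expected true utility $J_N$ of that candidate may decrease in $N$. How much can be lost by stopping at the first decrease? The main theorem of Anonymous (2026, Theorem 3.1) shows that the loss can be at least $0.15$ within any horizon $H\ge64$, even for a smooth model whose curve turns only twice.

The theorem concerns the transform

$$J_N=N\int_0^1\psi(x)x^{N-1}\,dx, \tag{1}$$

where $\psi(x)$ is the mean utility at score rank $x$. Its original proof has two parts. The first builds a step profile depending on $H$, smooths the jumps, and bounds the resulting error. The second excludes further reversals through a general theorem, whose proof uses Stieltjes integration by parts, generalized Vandermonde determinants, variation diminution for totally nonnegative matrices, and weak approximation of measures.

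Both parts can be avoided by choosing a profile that is already smooth and whose increments can be inspected directly.

**Contributions.**

1. **An elementary proof of recovery.** One polynomial satisfies every assertion of the recovery theorem (Theorem 3.1). The verification consists of a range check, a Beta integral, four numerical values, and two convexity observations. It is given in full in Appendix A and uses nothing from Section 4.
2. **Sharpness by interpolation.** We also reprove the general reversal theorem of Anonymous (2026, Theorem 4.1). The upper bound is a classical argument of Laguerre. For sharpness, a dimension count replaces two constructions with smoothed atoms and gives one profile attaining both bounds (Theorem 4.1).

## 2 MODEL AND SIGN CONVENTIONS

Let $(U_i,S_i)_{i\ge1}$ be i.i.d. utility–score pairs for a single task, with continuously distributed scores. Write $J_N$ for the expected utility of the highest-scoring candidate among the first $N$, and put $G_N=J_{N+1}-J_N$.

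**Lemma 2.1 (Bernoulli realization).** *Let $\psi:[0,1]\to[0,1]$ be measurable. If $S\sim\mathrm{Unif}(0,1)$ and $U\mid S\sim\mathrm{Bernoulli}(\psi(S))$, then (1) holds for all $N\ge1$.*

We use the sign conventions of Anonymous (2026). For a sequence, $\mathsf S^-$ is the number of sign changes once zeros are deleted. For a function, it is the supremum of that number over finite increasing lists of arguments. The number of *discrete reversals* is $\mathsf S^-((G_N)_{N\ge1})$.

For a finite signed measure $\nu$ on $[0,1]$, the number $\operatorname{osc}(\nu)$ of *ordered sign changes* is the smallest $k$ admitting a representation

$$\nu=\pm\sum_{j=0}^k(-1)^j\mu_j. \tag{2}$$

Here each $\mu_j$ is a nonzero finite positive measure on a compact interval $I_j$, and $\sup I_{j-1}\le\inf I_j$. The value is $0$ for $\nu=0$, and otherwise $\infty$ if no representation exists. For a polynomial $\psi$, $\operatorname{osc}(d\psi)$ is simply the number of sign changes of $\psi'$ in $(0,1)$.

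## 3 POLYNOMIAL RECOVERY AFTER A FIRST DECLINE

Let $\tau_H$ be the least $n<H$ with $J_{n+1}<J_n$, or $H$ if there is none.

**Theorem 3.1 (One profile for every horizon).** *The polynomial*

$$\psi(x)=0.1+88\,x^4(1-x)^3+0.8\,x^{28} \tag{3}$$

*maps $[0,1]$ into $[0.1,0.9]$ and is realized by a fixed single-task law with Bernoulli utility. For every integer $H\ge64$,*

$$J_2-J_1>0.06,\qquad J_2-J_3>0.01,\qquad J_H-J_2>0.15. \tag{4}$$

*Hence $\tau_H=2$ and $\max_{n\le H}J_n-J_{\tau_H}>0.15$. Moreover, $\operatorname{osc}(d\psi)=2$, and the infinite sequence $(J_N)_{N\ge1}$ has exactly two reversals.*

Taking $\psi_H=\psi$ for every $H$ gives Theorem 3.1 of Anonymous (2026) in full.

**Why this polynomial works.** The hump $88x^4(1-x)^3$ contributes equally to $J_1$ and $J_3$, and about $0.035$ more to $J_2$. The tail $0.8x^{28}$ adds about $0.025$ to each of the first two gains. The curve therefore rises by about $0.035+0.025$ and then falls by about $0.035-0.025$. From $N=64$ onward, the constant and the tail alone exceed $J_2+0.15$.

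For the reversal count, clearing denominators shows that $G_N$ has the sign of a convex function of $N$. A convex function is negative on at most one interval, so there is only one period of decline. The same reasoning applies to $\psi'$ in the variable $1/x$.

## 4 SHARP REVERSAL BOUNDS BY INTERPOLATION

Now let $\psi:[0,1]\to\mathbb R$ have bounded variation. Take it right-continuous on $[0,1)$ with $\psi(1)=\psi(1-)$, so that its Stieltjes measure $d\psi$ is carried by $(0,1)$. For real $t>0$, put $J(t)=t\int_0^1\psi(x)x^{t-1}dx$, and let $J_N=J(N)$.

**Theorem 4.1 (Reversal bounds with a common extremal profile).** *For integers $N\ge1$ and real $t>0$,*

$$G_N=\int_{(0,1)}x^N(1-x)\,d\psi(x),\qquad J'(t)=\int_{(0,1)}x^t(-\log x)\,d\psi(x). \tag{5}$$

*Furthermore,*

$$\mathsf S^-((G_N)_{N\ge1})\le\mathsf S^-(J')\le\operatorname{osc}(d\psi). \tag{6}$$

*For each integer $k\ge0$, some polynomial of degree at most $k+1$, with $0<\psi<1$ on $[0,1]$, makes all three quantities in (6) equal to $k$.*

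This contains Theorem 4.1 of Anonymous (2026), which allows different extremal profiles for the discrete and continuous counts.

**Why interpolation suffices.** A polynomial of degree at most $k+1$ has $k+2$ coefficients, enough to make $J_1,\dots,J_{k+2}$ zigzag. That produces $k$ reversals, while the degree permits at most $k$ sign changes of $\psi'$. Appendix B gives the proof.

## 5 RELATED WORK

**Classical ingredients.** Identity (1) is the standard formula for the maximum of uniform variables, used for Best-of-N by Khalaf et al. (2025), among others. The method in Appendix B of removing sign changes one at a time by differentiation goes back to Laguerre (1883); see also Pólya and Szegő (1976, Part Five). The interpolation step is the usual proof that the Hilbert matrix is nonsingular. We claim none of these as new.

**The recovery theorem.** The statement, its constants, the Bernoulli realization, and the idea of combining a middle region of high utility with a reliable upper tail are due to Anonymous (2026). Theirs is the only earlier proof of the full statement that we know. Our contribution is the profile (3) and its direct verification. Although that paper lets the profile depend on $H$, a fixed profile can also be deduced from its theorem: the curve for $H=64$ has used both reversals by $N=64$ and cannot decrease afterward. For (3), independence of $H$ needs no reversal count.

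**Nonmonotone Best-of-N curves.** Dorner et al. (2026) show that approximate agreement at small $N$ is compatible with very different limiting accuracies. Gui et al. (2026) obtain the first identity in (5) and the discrete reversal bound, using Descartes' rule for Laplace transforms. Our upper bound rests on the same classical principle. Misra et al. (2026) use total positivity to obtain a bound, sometimes tighter, in terms of a tail covariance. They also exhibit rise–fall–rise curves and construct piecewise linear profiles with any prescribed number of turning points (their Proposition 3.6). These results do not supply a smooth profile with the margins (4). Substituting another general reversal bound into the original proof would still leave its smoothing and error analysis in place.

## 6 LIMITATIONS AND SCOPE

We reprove the recovery and reversal theorems of Anonymous (2026), and do not address its testing or minimax results. Its testing lower bound uses two distinct profiles that agree on $[0,1-1/H]$. Polynomials cannot do this, so the original construction remains useful there. The coefficients in (3) were chosen to meet the stated margins and are not claimed to be optimal. The interpolation argument controls the number of reversals but not their size.

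## 7 CONCLUSION

Recovery after a first decline, including the exact reversal count, can be verified directly on one polynomial. Polynomials also attain the general reversal bound at every order.

## REPRODUCIBILITY STATEMENT

Appendices A and B contain complete proofs and assume no result from the references. Every numerical inequality can be checked by hand, and no code was used.

## AI USAGE DISCLOSURE

The construction, proofs, and text were produced by a large language model.

## A PROOFS FOR POLYNOMIAL RECOVERY

*Proof of Lemma 2.1.* The maximum $M$ of $N$ independent uniform scores has density $Nx^{N-1}$. Given the scores, the winner's utility has mean $\psi(M)$. Taking expectations gives (1). □

*Proof of Theorem 3.1.*

**Range.** Clearly $\psi\ge0.1$. The function $x^4(1-x)^3$ is largest at $x=4/7$, where it equals $6912/823543<0.0084$. Also $0.9^7<1/2$, so $0.9^{28}<1/16$. For $x\le0.9$, therefore,

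$$\psi(x)<0.1+0.74+0.05<0.9.$$

For $x\ge0.9$,

$$88x^4(1-x)^3\le0.88(1-x)\le0.8(1-x^2)\le0.8(1-x^{28}),$$

and again $\psi(x)\le0.9$. Lemma 2.1 now provides the required law.

**Margins.** The Beta integral $\int_0^1x^a(1-x)^3dx=6/\prod_{j=1}^4(a+j)$ gives

$$J_N=0.1+\frac{528N}{(N+4)(N+5)(N+6)(N+7)}+\frac{0.8N}{N+28}. \tag{7}$$

The middle term is positive and the last term increases with $N$. Thus, for all $H\ge64$,

$$\begin{aligned}
J_1&=\tfrac1{10}+\tfrac{11}{35}+\tfrac4{145}<0.442, &\qquad
J_2&=\tfrac1{10}+\tfrac{22}{63}+\tfrac4{75}\in(0.502,\,0.503),\\
J_3&=\tfrac1{10}+\tfrac{11}{35}+\tfrac{12}{155}<0.492, &
J_H&>\tfrac1{10}+\tfrac{64}{115}>0.656.
\end{aligned}$$

This proves (4), and with it both claims about $\tau_H$.

The two sign counts use the following observation.

> $(*)$ If a strictly convex function on an open interval tends to $+\infty$ at both ends and is negative somewhere, then it has exactly two zeros and sign pattern $+,-,+$.

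Indeed, continuity gives a zero on each side of a negative value. Strict convexity makes the function negative between these zeros and positive outside them.

**Reversals of the curve.** Taking differences in (7) gives

$$G_N=\frac{22.4}{(N+28)(N+29)}-\frac{528(3N-4)}{(N+4)(N+5)\cdots(N+8)}.$$

Since $22.4/528=7/165$, the gain $G_N$ has the sign of $g(N)$, where

$$\begin{aligned}
g(t)&=\frac{7(t+4)(t+5)\cdots(t+8)-165(3t-4)(t+28)(t+29)}{t}\\
&=7t^4+210t^3+1990t^2-13065t-322712+\frac{582960}{t}.
\end{aligned}$$

On $(0,\infty)$ every term is convex, the last strictly so, and $g$ tends to $+\infty$ at both ends. By (4), $g(1)>0>g(2)$. Hence $(*)$ applies, and the three sign intervals contain $1$, $2$, and all large integers, respectively. The sequence $(G_N)_{N\ge1}$ therefore changes sign exactly twice.

**Sign changes of the derivative.** We have

$$\psi'(x)=88x^3(1-x)^2(4-7x)+22.4x^{27},$$

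which is positive on $(0,4/7]$. For $4/7<x<1$, put $y=1/x\in(1,7/4)$. Then

$$\psi'(x)=88x^{27}\Big[\tfrac{14}{55}-y^{21}(y-1)^2(7-4y)\Big],$$

which has the sign of

$$f(y)=\log\tfrac{14}{55}-21\log y-2\log(y-1)-\log(7-4y).$$

This function is strictly convex on $(1,7/4)$ and tends to $+\infty$ at both ends. Also $f(3/2)=\log\frac{56}{55}-21\log\frac32<0$. By $(*)$, $\psi'$ has sign pattern $+,-,+$ on $(4/7,1)$, and hence on $(0,1)$. Thus $\operatorname{osc}(d\psi)=2$. □

**Remark A.1 (The full shape).** Since $9g(9)=-137850$ and $10g(10)=839340$, the second zero of $g$ lies in $(9,10)$. Utility thus decreases strictly from $N=2$ to $N=10$, and then increases strictly to its limit $0.9$.

## B PROOFS FOR THE GENERAL REVERSAL BOUND

*Proof of Theorem 4.1.* Write $\nu=d\psi$. All integrals against $\nu$ are over $(0,1)$.

**Identities.** Insert $\psi(x)=\psi(0)+\nu((0,x])$ into the definition of $J$. Fubini's theorem gives

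$$J(t)=\psi(0)+\int(1-x^t)\,d\nu(x).$$

Differencing and differentiating yield (5). Differentiation under the integral is valid here and below because, for each $m\ge0$ and $t_0>0$, the function $x^t|\log x|^m$ is bounded on $0<x<1$, $t\ge t_0$.

**Upper bounds.** By the mean value theorem, $G_N=J'(t_N)$ for some $t_N\in(N,N+1)$. The points $t_N$ increase, which proves the first inequality in (6).

For the second, we follow Laguerre's method. Every differentiable function $F$ on an interval satisfies

$$\mathsf S^-(F)\le\mathsf S^-(F')+1. \tag{8}$$

Indeed, if $F$ alternates in sign at $m+1$ points, its $m$ successive difference quotients alternate in sign, and these are values of $F'$ at increasing points.

We may assume $\nu\ne0$ and $k=\operatorname{osc}(\nu)<\infty$. In (2), put $c_i=\sup I_{i-1}$ for $1\le i\le k$. On $I_j$, the product $\prod_{i=1}^k(x-c_i)$ is zero or has sign $(-1)^{k-j}$. Hence the measure $\prod_i(x-c_i)\,d\nu(x)$ is nonnegative or nonpositive.

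Discard any factors with $c_i=0$, since they are positive on $(0,1)$, and relabel the remaining points $c_1,\dots,c_r$, where $r\le k$. Define

$$F_j(t)=\int x^t(-\log x)\prod_{i=1}^j\log(x/c_i)\,d\nu(x),\qquad 0\le j\le r.$$

Then $F_0=J'$. Because $\log(x/c_i)$ has the sign of $x-c_i$, the function $F_r$ has no sign change. Finally,

$$\big(c_j^{-t}F_{j-1}(t)\big)'=c_j^{-t}F_j(t),$$

so (8) gives $\mathsf S^-(F_{j-1})\le\mathsf S^-(F_j)+1$. Therefore $\mathsf S^-(J')\le r\le k$.

**Sharpness.** On polynomials of degree at most $k+1$, consider the linear map

$$q\longmapsto\big(J_1(q),\dots,J_{k+2}(q)\big)\in\mathbb R^{k+2},$$

where $J_N(q)$ denotes (1) with profile $q$. A polynomial in its kernel is orthogonal on $[0,1]$ to $1,x,\dots,x^{k+1}$, hence to itself, and so is zero. Both spaces have dimension $k+2$, so the map is onto.

Choose $q$ with $J_N(q)=(-1)^N$ for $1\le N\le k+2$. Set $\psi=\frac12+\varepsilon q$, with $\varepsilon>0$ small enough that $0<\psi<1$ on $[0,1]$. The gains $G_1,\dots,G_{k+1}$ are nonzero and alternate in sign, and $\psi'$ is a nonzero polynomial of degree at most $k$. Consequently,

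$$k\le\mathsf S^-((G_N)_{N\ge1})\le\mathsf S^-(J')\le\operatorname{osc}(d\psi)\le k,$$

and equality holds throughout. □
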